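\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\F}{\mathbb{F}}

\title{Quasi--MDS codes that exceed the Reed--Solomon length\\ by a power of the alphabet size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $\F_q$-linear quasi-MDS codes of dimension $k=er+r_0$, with $0<r_0<r$, over an alphabet of size $Q=q^r$. We show that they can be longer than Reed--Solomon codes by a power of $Q$ in two regimes. For minimum distance $d\geq3$, the maximal length divided by $Q$ lies between $q^{\lfloor (r-r_0)/(d-2)\rfloor}$ and $d\,q^{2(r-r_0)/(d-2)}$, where the lower bound comes from classical subspace subcodes. For $e=2$, we give a new construction that deletes a few coordinates of a Reed--Solomon subcode and adds many more. If $r/r_0\geq5$ is an odd integer, it has length $Q+q^{(r-r_0)/2}-q^{r_0}+1$, and a variant covers $r_0\leq(1/5-\varepsilon)r$ for large $r$. We also prove a converse for $e=2$ and $q^{r_0}\geq3$. If at most $s$ coordinates of any Reed--Solomon subcode are deleted, with $1\leq s\leq\sqrt Q/4-1$, and arbitrary coordinates are added, then the length is at most $Q+O(s+\sqrt{sQ}/q^{r_0})$.
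\end{abstract}

\section{Introduction}

Reed--Solomon codes attain the Singleton bound with length $Q+1$ over an alphabet of size $Q$. According to the MDS conjecture, no nontrivial linear code does better, except for two families of length $Q+2$. A proof has recently been given in \cite{chwz}. For codes that are linear only over a subfield, the dimension may be fractional, and the corresponding question is wide open.

Let $Q=q^r$, and consider an $\F_q$-linear code of length $n$ over the alphabet $\F_q^r$. If its dimension over $\F_q$ is $k=er+r_0$ with $0<r_0<r$, then its minimum distance satisfies
\[
d\leq n-e.
\]
In case of equality the code is called quasi-MDS (QMDS) \cite{mr1}, or fractional MDS \cite{blp}. For $e\geq1$, Ball, Lavrauw and Popatia \cite{blp} proved that a QMDS code satisfies
\begin{equation}\label{eq:blp}
n\leq e-1+Q+\frac{Q-1}{q^{r_0}-1}.
\end{equation}
Mart\'inez-Pe\~nas and Rodr\'iguez-Ballesteros \cite{mr2} obtained (\ref{eq:blp}) from a reduction to partial spreads, and used that reduction to lower it by less than $q^{r_0}$ when $r_0\nmid r$.

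Our goal is to find out how much of the room left by these bounds can be used. QMDS codes much longer than $Q$ are known for $e=1$ and for $d=3$, where they come from partial spreads, and for $e=2$ with $q^{r_0}=2$ \cite{blp,mr1}. For general $e$, the lengths reached in the literature on QMDS codes are $Q+2$ for $r_0\leq r/2$ \cite{bgmz,kk}, and $Q+3$ for suitable $r_0\leq r/6$ \cite{bgmz}. A longer family for $e=2$ is proposed in \cite{bgmz}. Its stated length needs to be corrected, see Proposition \ref{prop:one} and Remark \ref{rem:bgmz}.

In Section 3 we fix the minimum distance $d\geq3$. Since $n=e+d$, inequality (\ref{eq:blp}) then places no restriction on $n$. Theorem \ref{thm:distance} shows that the maximal length $L$ satisfies
\[
q^{\lfloor (r-r_0)/(d-2)\rfloor}<\frac LQ\leq d\,q^{2(r-r_0)/(d-2)}.
\]
Hence, for every fixed $d\geq3$, no bound of the form $n=O(Q)$ holds for QMDS codes. Both ingredients are classical, namely subspace subcodes of Reed--Solomon codes \cite{chen,hms,bgk} and the Hamming bound. What we add is the observation that these subcodes are QMDS, which we have not found in the literature.

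Sections 4 and 5 deal with $e=2$, the first case not covered by partial spreads. The constructions in \cite{bgmz,kk} replace one coordinate of a Reed--Solomon subcode. We show that it pays to give up more coordinates. Theorem \ref{thm:reduction} reduces the problem to families of subspaces of $\F_Q$ whose pairwise intersections have few quotients. When $r/r_0\geq5$ is an odd integer, it yields QMDS codes of length
\[
Q+q^{(r-r_0)/2}-q^{r_0}+1,
\]
see Theorem \ref{thm:subfield}. The excess over $Q$ is roughly the square root of the excess allowed by (\ref{eq:blp}). Theorem \ref{thm:ideal} removes the divisibility condition. In Section 5 we bound the length of every code obtained from a Reed--Solomon subcode by deleting at most $\sqrt Q/4-1$ coordinates and adding arbitrary ones, provided that $q^{r_0}\geq3$ (Theorem \ref{thm:upper}). Within this class, Corollary \ref{cor:sharp} determines the excess up to an absolute constant factor in two families of cases.

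We do not determine the maximal length of QMDS codes in general. Theorem \ref{thm:upper} does not apply to arbitrary codes, and we obtain no longer codes when $e\geq3$ and $d>r-r_0+2$.

\section{Background and notation}

\subsection{Preliminaries}

Throughout, $q$ is a prime power, $r$ and $r_0$ are integers with $0<r_0<r$, and
\[
Q=q^r,\qquad c=q^{r_0},\qquad \kappa=r-r_0.
\]
Subspaces and dimensions are over $\F_q$ unless we say otherwise. We follow the terminology of \cite{mr1,mr2}.

\begin{definition}
The weight of a word in $(\F_q^r)^n$ is the number of its nonzero blocks. A code of type $[n,r,k,d]$ is a $k$-dimensional subspace of $(\F_q^r)^n$ whose smallest nonzero weight is $d$. Such a code satisfies the Singleton bound $d\leq n-\lceil k/r\rceil+1$, and it is QMDS if equality holds.
\end{definition}

Thus a code of dimension $k=er+r_0$ is QMDS exactly when $d=n-e$. Its redundancy is then
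\begin{equation}\label{eq:redundancy}
rn-k=(d-1)r+\kappa.
\end{equation}

\subsection{Families of subspaces}

\begin{definition}
Let $V$ be a vector space of dimension $k=er+r_0$. An \emph{$e$-packing} of $V$ is a family $(U_i)_{i=1}^n$ of subspaces of dimension at least $k-r$ such that each nonzero vector of $V$ lies in $U_i$ for at most $e$ indices $i$.
\end{definition}

We will use the following form of the correspondence in \cite[Th.~3.8]{bgmz} and \cite[Sec.~2.3]{mr2}.

\begin{lemma}\label{lem:dictionary}
Let $n>e$ and $k=er+r_0$. A QMDS code of type $[n,r,k,n-e]$ exists if, and only if, a $k$-dimensional space has an $e$-packing with $n$ members.
\end{lemma}

\begin{proof}
Given the code, the kernels of its $n$ block projections form an $e$-packing of it. Given an $e$-packing of $V$, choose linear maps $\varphi_i:V\to\F_q^r$ with kernel $U_i$. For $v\neq0$, the word $(\varphi_i(v))_{i=1}^n$ has weight at least $n-e>0$. Hence these words form a code of dimension $k$, whose distance is exactly $n-e$ by the Singleton bound.
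\end{proof}

\section{Codes of fixed minimum distance}

\begin{definition}
For $d\geq3$, let $L_q(r,r_0,d)$ be the largest $n\geq d$ for which there is a QMDS code of type $[n,r,(n-d)r+r_0,d]$.
\end{definition}

For $n=d$, such a code is obtained by repeating a subspace of dimension $r_0$. By (\ref{eq:redundancy}), a QMDS code has $\kappa$ more check symbols over $\F_q$ than an MDS code with the same distance. Every $d-2$ of these symbols suffice to multiply the length by $q$.

\begin{theorem}\label{thm:distance}
Let $d\geq3$ and $t=\lfloor(d-1)/2\rfloor$. Then
\[
Q\,q^{\lfloor\kappa/(d-2)\rfloor}+1\leq L_q(r,r_0,d)\leq d\,Q\,q^{\kappa/t}\leq d\,Q\,q^{2\kappa/(d-2)}.
\]
\end{theorem}

\begin{proof}
For the lower bound, let $m=r+\lfloor\kappa/(d-2)\rfloor$ and $n=q^m+1$. We may assume that $n\geq d$. Choose a subspace $A\subseteq\F_{q^m}$ of dimension $r$ and identify it with $\F_q^r$. Following \cite{chen,hms}, let $\mathcal D$ consist of the words $(a_\alpha)\in A^n$, indexed by $\F_{q^m}\cup\{\infty\}$, such that
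\[
\sum_{\alpha\in\F_{q^m}}a_\alpha(1,\alpha,\ldots,\alpha^{d-2})+a_\infty(0,\ldots,0,1)=0.
\]
Any $d-1$ of the $n$ vectors in this sum are linearly independent over $\F_{q^m}$, so $\mathcal D$ has minimum distance at least $d$. The left-hand side always lies in $A\times\F_{q^m}^{d-2}$, which has dimension
\[
r+(d-2)m\leq(d-1)r+\kappa.
\]
Thus $\mathcal D$ has a subcode of dimension $rn-(d-1)r-\kappa=(n-d)r+r_0$. By the Singleton bound, this subcode has distance exactly $d$ and is QMDS.

For the upper bound, take a code of type $[n,r,(n-d)r+r_0,d]$. If $d$ is even, puncture it once. In both cases we have a code of length $n'\geq n-1$, distance at least $2t+1$ and redundancy $2tr+\kappa$. The words of weight $t$ lie in distinct cosets of this code. Hence
\[
\Big(\frac{n'}{t}\Big)^t(Q-1)^t\leq\binom{n'}{t}(Q-1)^t\leq Q^{2t}q^\kappa.
\]
Since $Q/(Q-1)\leq2$, we obtain $n\leq1+2t\,Q\,q^{\kappa/t}\leq d\,Q\,q^{\kappa/t}$. Finally, $t\geq(d-2)/2$.
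\end{proof}

Taking logarithms gives the following.

\begin{corollary}
Fix $d\geq3$ and let $r\to\infty$ with $r_0/r\to\theta$. Then
\[
1+\frac{1-\theta}{d-2}-o(1)\leq\log_QL_q(r,r_0,d)\leq1+\frac{1-\theta}{\lfloor(d-1)/2\rfloor}+o(1).
\]
In particular, $L_q(r,r_0,d)=Q^{1+o(1)}$ if, and only if, $\theta=1$.
\end{corollary}

\begin{remark}
The two exponents agree for $d=3$. For an alphabet of bytes ($q=2$, $r=8$) and $r_0=1$, the general construction in \cite{bgmz} has length $259$, while Theorem \ref{thm:distance} gives the following lengths.
\[
\begin{array}{c|cccc}
d&3&4&5&6,7,8,9\\
\hline
n&32769&2049&1025&513
\end{array}
\]
\end{remark}

\section{Longer codes in the case $e=2$ (i.e. $2r<k<3r$)}

\subsection{Modifications of Reed--Solomon subcodes}

Let $\mathcal P$ be the space of polynomials of degree at most $2$ in $\F_Q[X]$. We regard them as binary quadratic forms, so that a nonzero polynomial of degree $2-j$ has $\infty$ as a root of multiplicity $j$. For $\alpha\in\F_Q\cup\{\infty\}$, let $B_\alpha$ consist of $0$ and the elements of $\mathcal P$ having $\alpha$ as a root. Each $B_\alpha$ has dimension $2r$, any two of them meet in dimension $r$, and any three meet trivially.

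If $V\subseteq\mathcal P$ is a subspace of dimension $2r+r_0$, then the $Q+1$ subspaces $V\cap B_\alpha$ form a $2$-packing of $V$. It corresponds to a subcode of the extended Reed--Solomon code of dimension $3$ over $\F_Q$.

\begin{definition}
An \emph{$s$-modification} is a $2$-packing of a subspace $V\subseteq\mathcal P$ of dimension $2r+r_0$ that has $(V\cap B_\alpha)_{\alpha\notin S}$ as a subfamily, for some $S\subseteq\F_Q\cup\{\infty\}$ with $|S|\leq s$. We denote by $M(s)$ the largest size of an $s$-modification, taken over all choices of $V$.
\end{definition}

In coding terms, we delete at most $s$ coordinates and then add arbitrary ones. We have $M(s)\geq Q+1$, and by Lemma \ref{lem:dictionary} there is a QMDS code of type $[M(s),r,2r+r_0,M(s)-2]$.

For the constructions, we fix a subspace $W\subseteq\F_Q$ of dimension $r_0$ and use
\[
V_W=WX^2+\F_QX+\F_Q.
\]
We start with $s=1$. The next construction is that of \cite[Sec.~4.2.1]{bgmz}, with a different count of its members.

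\begin{proposition}\label{prop:one}
Let $\rho=\lfloor r/2\rfloor-r_0$ and assume that $3\rho\geq r$. Then $M(1)\geq Q+q^\rho+1$.
\end{proposition}

\begin{proof}
Let $t=q^\rho+1$. Since $r\leq3\rho$, we may embed $\F_Q$ linearly in the space of polynomials of degree at most $2$ over $\F_{q^\rho}$. Prescribing a root gives subspaces $F_1,\ldots,F_t\subseteq\F_Q$ of dimension at least $r-\rho$, any three of which meet trivially. Let $G_1,\ldots,G_t\subseteq\F_Q$ be subspaces of dimension $\lfloor r/2\rfloor$ that pairwise meet trivially. They can be taken from a spread of a subspace of dimension $2\lfloor r/2\rfloor$.

The subspaces $G_iX+F_i$ of $V_W$ have dimension at least $r+r_0$. We add them to the family $(V_W\cap B_\alpha)_{\alpha\in\F_Q}$. A polynomial of degree $2$ lies in no new member. A polynomial of degree $1$ lies in one old member and in at most one new member. A nonzero constant lies in no old member and in at most two new ones. Hence we have a $2$-packing.
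\end{proof}

\subsection{A reduction to families of subspaces of $\F_Q$}

In Proposition \ref{prop:one}, two new members may only meet in the constants, because every polynomial of degree $1$ already lies in an old member. Deleting the coordinate $\alpha$ frees the multiples of $X-\alpha$. The next result uses this extra room.

\begin{theorem}\label{thm:reduction}
Let $C_1,\ldots,C_t\subseteq\F_Q$ be subspaces of dimension at least $(r+r_0)/2$, any three of which meet trivially. Let
\[
\Lambda=\{y/x\ :\ x,y\in C_i\cap C_j,\ x\neq0,\ i\neq j\}.
\]
Then $M(|\Lambda|+1)\geq Q-|\Lambda|+t$.
\end{theorem}

\begin{proof}
Consider the subspaces $V_W\cap B_\alpha$, for $\alpha\in\F_Q\setminus\Lambda$, together with
\[
U_i=C_iX+C_i,\qquad i=1,\ldots,t.
\]
All of them have dimension at least $r+r_0$. Let $f\in V_W$ be nonzero. If $\deg f=2$, then $f$ lies in no $U_i$ and has at most two roots. Otherwise $f=xX+y$ lies in at most two of the $U_i$ and has at most one root in $\F_Q$. So $f$ can lie in three members only if $x\neq0$ and $f\in U_i\cap U_j$ for some $i\neq j$. In that case $x$ and $-y$ belong to $C_i\cap C_j$. Hence the root $-y/x$ is in $\Lambda$, and the corresponding member has been deleted. Thus the family is a $2$-packing, and it is a modification with $S=\Lambda\cup\{\infty\}$.
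\end{proof}

\subsection{Explicit lengths}

The set $\Lambda$ is small if all the intersections $C_i\cap C_j$ are scalar multiples of one small subspace. We first take this subspace to be a subfield.

\begin{theorem}\label{thm:subfield}
Assume that $r/r_0\geq5$ is an odd integer. Then
\[
M(c+1)\geq Q+q^{(r-r_0)/2}-c+1.
\]
In particular, there is a QMDS code of this length and of dimension $2r+r_0$.
\end{theorem}

\begin{proof}
Let $P=q^{(r-r_0)/2}$. By hypothesis, $\F_c$ is a subfield of both $\F_P$ and $\F_Q$. The space
\[
E=\F_cY^2+\F_PY+\F_P\subseteq\F_P[Y]
\]
has $cP^2=Q$ elements, so there is an $\F_c$-linear isomorphism $\iota:E\to\F_Q$. Define
\[
E_\gamma=\{g\in E:g(\gamma)=0\}\quad(\gamma\in\F_P),\qquad E_\infty=\F_cY+\F_P.
\]
Each of these $P+1$ subspaces has $cP$ elements, that is, dimension $(r+r_0)/2$. For distinct $\gamma,\gamma'\in\F_P$ we have
\[
E_\gamma\cap E_{\gamma'}=\F_c\,(Y-\gamma)(Y-\gamma'),\qquad E_\gamma\cap E_\infty=\F_c\,(Y-\gamma).
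\]
These intersections are one-dimensional over $\F_c$, and distinct pairs give distinct intersections. Hence any three of the subspaces meet trivially. Since $\iota$ is $\F_c$-linear, Theorem \ref{thm:reduction} applies to their images with $t=P+1$ and $\Lambda=\F_c$.
\end{proof}

When no suitable subfield is available, we use the subspaces that define polynomial ideal codes \cite{bhks,mr1}. Let $I_q(\rho)$ be the number of monic irreducible polynomials of degree $\rho$ over $\F_q$. It is well known that $I_q(\rho)\geq q^\rho/(2\rho)$.

\begin{theorem}\label{thm:ideal}
Let $\rho=\lfloor(r-r_0)/2\rfloor$ and $j=r-2\rho$. If $3\rho\geq r$, then
\[
M(q^{2j})>Q+I_q(\rho)-q^{2j}.
\]
Consequently, for each $\varepsilon>0$ there is $r(\varepsilon)$, independent of $q$, with the following property. If $r\geq r(\varepsilon)$ and $r_0\leq(1/5-\varepsilon)r$, then there is a QMDS code of dimension $2r+r_0$ and length
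\[
n\geq Q+\frac{q^{\lfloor(r-r_0)/2\rfloor}}{2r}.
\]
\end{theorem}

\begin{proof}
Write $\F_Q=\F_q(\xi)$, so that each element of $\F_Q$ equals $g(\xi)$ for a unique $g\in\F_q[Y]$ of degree less than $r$. For every monic irreducible $\pi$ of degree $\rho$, let
\[
C_\pi=\{g(\xi):\deg g<r,\ \pi\mid g\}.
\]
Then $\dim C_\pi=r-\rho\geq(r+r_0)/2$, and any three of these subspaces meet trivially because $3\rho\geq r$. For $\pi\neq\pi'$,
\[
C_\pi\cap C_{\pi'}=\pi(\xi)\pi'(\xi)\cdot\{h(\xi):\deg h<j\}.
\]
The factor $\pi(\xi)\pi'(\xi)$ cancels in quotients, so $|\Lambda|\leq q^j(q^j-1)<q^{2j}$. Theorem \ref{thm:reduction} gives the first claim.

Now let $r_0\leq(1/5-\varepsilon)r$. Then
\[
\rho-2j=5\rho-2r\geq\frac{r-5r_0-5}{2}\geq\frac{5\varepsilon r-5}{2}.
\]
For $r$ large in terms of $\varepsilon$, this implies that $3\rho\geq r$ and $q^{2j}\leq q^\rho/(2r)$. As $I_q(\rho)\geq q^\rho/r$, the second claim follows.
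\end{proof}

\begin{remark}
The following table compares lengths for $k=2r+1$. The third column is $Q+2$ \cite{bgmz,kk}, or the value in Proposition \ref{prop:one} when that result applies.
\[
\begin{array}{c|c|c|c|c}
q&r&s=1&\text{Theorem \ref{thm:subfield}}&\text{Bound (\ref{eq:blp})}\\
\hline
3&5&245&250&365\\
4&5&1026&1037&1366\\
5&5&3127&3146&3907\\
3&7&2189&2212&3281\\
3&9&19711&19762&29525
\end{array}
\]
\end{remark}

\section{Upper bounds on the length of modifications}

We now bound $M(s)$ from above. Neither the subspace $V$ nor the added members are assumed to have any special form. The main step is Proposition \ref{prop:structure}, which places each added member inside one of at most $s+1$ hyperplanes of $\mathcal P$ over $\F_Q$.

\subsection{Two counting lemmas}

\begin{lemma}\label{lem:once}
Let $A_1,\ldots,A_m$ be proper subspaces of a finite-dimensional space $U$, and assume that no nonzero vector lies in three of them. Then the number $N$ of nonzero vectors that lie in exactly one of them satisfies
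\[
N\leq\frac14\Big(1+\frac1q\Big)^2|U|+m^2.
\]
\end{lemma}

\begin{proof}
Let $w(u)$ be the number of indices $i$ with $u\in A_i$. Put $x_i=|A_i|/|U|\leq1/q$ and $\mu=\sum_ix_i$. The average of $w$ over $U$ is $\mu$. Since $|A_i\cap A_j|\geq x_ix_j|U|$, the average of $w(w-1)$ is at least
\[
\sum_{i\neq j}x_ix_j\geq\mu^2-\mu/q.
\]
On nonzero vectors, $w-w(w-1)$ is the indicator function of the condition $w=1$. At the zero vector it equals $2m-m^2\geq-m^2$. Therefore
\[
N\leq\big((1+1/q)\mu-\mu^2\big)|U|+m^2,
\]
and it remains to maximize over $\mu$.
\end{proof}

Let $Z\subseteq\mathcal P$ consist of $0$ and the elements with a double root in $\F_Q\cup\{\infty\}$.

\begin{lemma}\label{lem:squares}
If $q$ is odd, then every subspace $U\subseteq\mathcal P$ satisfies $|U\cap Z|\leq Q+|U|/Q$.
\end{lemma}

\begin{proof}
The set $Z$ is the cone over a nonsingular conic. That is, it is a union of $Q+1$ one-dimensional $\F_Q$-subspaces, any three of which are independent. Fix a nontrivial additive character $\psi$ of $\F_Q$. The characters of $\mathcal P$ are the maps $\psi\circ h$, where $h$ is an $\F_Q$-linear form. If $h\neq0$, then $h$ vanishes on $m\leq2$ of the $Q+1$ subspaces, and
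\[
\sum_{f\in Z}\psi(h(f))=(m-1)Q\leq Q.
\]
For $h=0$ the sum is $Q^2$. The average of these sums over the $Q^3/|U|$ characters that are trivial on $U$ equals $|U\cap Z|$, which gives the result.
\end{proof}

\subsection{The structure of the added coordinates}

If $q$ is even, then $Z=\F_QX^2+\F_Q$ is a subspace, and we write $B_\nu=Z$ for a new symbol $\nu$. With $B_\nu$ included, it is still true that each $B_\alpha$ has dimension $2r$, any two meet in dimension $r$, and any three meet trivially. For $S\subseteq\F_Q\cup\{\infty\}$, put $S^+=S\cup\{\nu\}$ if $q$ is even, and $S^+=S$ if $q$ is odd.

\begin{proposition}\label{prop:structure}
Assume that $c\geq3$, and let $S\subseteq\F_Q\cup\{\infty\}$ have size $s$, where $1\leq s\leq\sqrt Q/4-1$. Let $U\subseteq\mathcal P$ be a subspace of dimension $r+r_0$ in which no nonzero element has two distinct roots in $T=(\F_Q\cup\{\infty\})\setminus S$. Then $U\subseteq B_\beta$ for some $\beta\in S^+$.
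\end{proposition}

\begin{proof}
Suppose not. Let $N$ be the number of nonzero elements of $U$ that lie in $B_\beta$ for exactly one $\beta\in S^+$. Since $|U|=cQ\geq3Q$, Lemma \ref{lem:once} gives
\begin{equation}\label{eq:Nupper}
\frac N{cQ}\leq\eta+\frac{(s+1)^2}{3Q},
\end{equation}
where $\eta=9/16$ for even $q$ and $\eta=4/9$ for odd $q$.

We now bound $N$ from below. For each $\alpha\in T$, the subspace $U\cap B_\alpha$ has at least $c-1$ nonzero elements, because $B_\alpha$ has codimension $r$ in $\mathcal P$. By hypothesis, these sets of nonzero elements are pairwise disjoint. The second root of such an element is either in $S$ or equal to $\alpha$. In the first case the element is counted by $N$. In the second case it lies in $Z$, and it is counted by $N$ if $q$ is even. Note also that $|T|>Q-s$. We distinguish three cases.

\medskip
\noindent\textbf{Case 1:} $q$ is even. Then $c\geq4$ and $N\geq(c-1)(Q-s)$, so
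\[
\frac N{cQ}\geq\frac34-\frac sQ.
\]

\medskip
\noindent\textbf{Case 2:} $q$ is odd and $c\geq5$. By Lemma \ref{lem:squares}, $N\geq(c-1)(Q-s)-Q-c$, so
\[
\frac N{cQ}\geq1-\frac2c-\frac{s+1}Q\geq\frac35-\frac{s+1}Q.
\]

\medskip
\noindent\textbf{Case 3:} $c=3$, that is, $q=3$ and $r_0=1$. The condition on $s$ forces $Q\geq64$, so $r\geq4$. Let $T_0$ be the set of $\alpha\in T$ that are a double root of some nonzero element of $U$, and choose one such element for each $\alpha\in T_0$. Any three of the chosen elements are linearly independent. Thus they define a cap (a set of points with no three collinear) in the projective space $\mathrm{PG}(r,3)$ of $U$. By \cite{pellegrino}, a cap in $\mathrm{PG}(4,3)$ contains at most $20$ of the $121$ points. Averaging over all projective subspaces of dimension $4$, we get
\[
|T_0|\leq\frac{20}{121}\cdot\frac{3Q-1}2<\frac Q4.
\]
Hence $N\geq2|T\setminus T_0|\geq2(3Q/4-s)$, and
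\[
\frac N{cQ}\geq\frac12-\frac sQ.
\]

\medskip
In all three cases, $N/(cQ)\geq\eta+1/18-(s+1)/Q$. Combining this with (\ref{eq:Nupper}), and using $2\leq s+1\leq\sqrt Q/4$, we obtain
\[
\frac1{18}\leq\frac{s+1}Q+\frac{(s+1)^2}{3Q}\leq\frac56\cdot\frac{(s+1)^2}Q\leq\frac5{96},
\]
which is false.
\end{proof}

\subsection{The bound and its sharpness}

To finish, we count the pairwise intersections of the added members. This is the idea behind the reduction to partial spreads in \cite{mr2}. Here the intersections are confined to a much smaller set.

\begin{theorem}\label{thm:upper}
Assume that $c\geq3$ and $1\leq s\leq\sqrt Q/4-1$. Then
\[
M(s)\leq Q+s+2+\sqrt{\frac{2s(Q-1)}{c^2-1}}.
\]
\end{theorem}

\begin{proof}
Take an $s$-modification with $n$ members and ambient space $V$. Enlarging $S$ if necessary, we may assume that $|S|=s$. Let $T$ be the complement of $S$ in $\F_Q\cup\{\infty\}$. We call a member new if it is not in the subfamily $(V\cap B_\alpha)_{\alpha\in T}$. After passing to subspaces, we may assume that the new members have dimension exactly $r+r_0$.

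Since the family is a $2$-packing, Proposition \ref{prop:structure} applies to each new member $U$. Assign to $U$ one index $\beta\in S^+$ with $U\subseteq B_\beta$, and let $t_\beta$ be the number of members assigned to $\beta$. Then
\[
n=Q+1-s+\sum_{\beta\in S^+}t_\beta.
\]

\medskip
\noindent\textbf{Step 1:} we bound each $t_\beta$. Two members assigned to $\beta$ meet in dimension at least $2(r+r_0)-2r=2r_0$. A nonzero vector in their intersection lies in no other member. In particular it has no root in $T$, and it arises from only one pair. Exactly $s(Q-1)$ nonzero elements of $B_\beta$ have no root in $T$. Indeed, such an element is determined up to a scalar in $\F_Q^*$ by its second root if $\beta\in S$, and by its double root if $\beta=\nu$. Therefore
\[
\binom{t_\beta}2(c^2-1)\leq s(Q-1),\qquad\text{and so}\qquad t_\beta\leq1+\sqrt{\frac{2s(Q-1)}{c^2-1}}.
\]

\medskip
\noindent\textbf{Step 2:} at most one $\beta$ has $t_\beta\geq3$. If $t_\beta\geq3$, then $V\cap B_\beta$ contains three subspaces of dimension $r+r_0$ with trivial intersection. This forces $\dim(V\cap B_\beta)\geq\frac32(r+r_0)$. If this held for two distinct indices $\beta$ and $\beta'$, we would have
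\[
r=\dim(B_\beta\cap B_{\beta'})\geq3(r+r_0)-\dim V=r+2r_0,
\]
a contradiction.

\medskip
Since $|S^+|\leq s+1$, the numbers $t_\beta$ other than a largest one add up to at most $2s$. Step 1 bounds the remaining one, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:sharp}
Assume that $c\geq3$.
\begin{enumerate}
\item If $r$ is even and $r\geq6r_0$, then $\sqrt Q/c\leq M(1)-Q\leq2\sqrt Q/c$.
\item If $r/r_0\geq5$ is an odd integer and $Q\neq3^5$, then $\frac23\sqrt{Q/c}\leq M(c+1)-Q\leq\frac52\sqrt{Q/c}$.
\item If $q$ and $r_0$ are fixed, $r\to\infty$ and $1\leq s=Q^{o(1)}$, then $M(s)=Q+Q^{1/2+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Item 1 we have $\sqrt Q/c\geq c^2\geq9$. The lower bound is Proposition \ref{prop:one}, and Theorem \ref{thm:upper} gives $M(1)-Q\leq3+\frac32\sqrt Q/c\leq2\sqrt Q/c$.

In Item 2, let $P=\sqrt{Q/c}\geq c^2$. Theorem \ref{thm:subfield} gives $M(c+1)-Q\geq P-c\geq\frac23P$. We have $\sqrt Q\geq c^{5/2}\geq4(c+2)$ if $c\geq4$, and $\sqrt Q\geq3^{7/2}>20$ if $c=3$. So Theorem \ref{thm:upper} applies with $s=c+1$, and
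\[
M(c+1)-Q\leq c+3+\sqrt{\frac{2c}{c-1}}\,P\leq\Big(\frac23+\sqrt3\Big)P<\frac52P.
\]

Item 3 follows directly from Proposition \ref{prop:one} and Theorem \ref{thm:upper}.
\end{proof}

\begin{remark}
The assumption $c\geq3$ cannot be dropped. Let $q=2$, $r_0=1$ and $W=\F_2$, and fix $\delta\in\F_Q$ of absolute trace $1$. For $\alpha\in\F_Q$ and $\epsilon\in\F_2$, consider the subspace of all $f=aX^2+bX+y$ in $V_W$ with $f(\alpha)=\epsilon\delta b^2$. If exactly one of $a$ and $b$ is nonzero, this equation has one solution $\alpha$ for each $\epsilon$. If both are nonzero, it has two solutions when $\epsilon$ is the trace of $y/b^2$, and none otherwise. If $f$ is a nonzero constant, it has none. Hence $M(1)\geq2Q$, which is the length found in \cite[Th.~24]{blp}. By Theorem \ref{thm:upper}, this is the only case in which replacing a bounded number of coordinates gains a constant factor as $Q\to\infty$.
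\end{remark}

\begin{remark}\label{rem:bgmz}
In the arXiv version of \cite[Sec.~4.2.1]{bgmz}, the family in Proposition \ref{prop:one} is stated to have $Q+g$ members. Here $g\geq\sqrt Q+1$ is the size of a largest partial spread of $\F_q^r$ by subspaces of a given dimension at most $r/2$. That count assumes that the duals of any three members of a partial spread meet trivially, which is not true in general. For $c\geq3$ and $Q\geq64$, Theorem \ref{thm:upper} gives $M(1)\leq Q+3+\sqrt Q/2<Q+g$. The constructions of lengths $Q+2$ and $Q+3$ in \cite{bgmz} are not affected.
\end{remark}

\begin{remark}
Three questions remain open. The first is the exact exponent of $L_q(r,r_0,d)$ for $d\geq4$. The second is whether some QMDS code with $e=2$ and $c\geq3$ has an excess of larger order than $\sqrt Q$. By Theorem \ref{thm:upper}, such a code cannot come from a Reed--Solomon subcode by replacing a bounded number of coordinates. The third is whether $n-Q$ can be unbounded for a fixed $e\geq3$.
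\end{remark}

\begin{thebibliography}{99}

\bibitem{blp} S.~Ball, M.~Lavrauw and T.~Popatia. Griesmer type bounds for additive codes over finite fields, integral and fractional MDS codes. arXiv:2406.08916.

\bibitem{bgmz} D.~Bartoli, A.~Giannoni, G.~Marino and Y.~Zhou. Long QMDS additive code. arXiv:2509.03186.

\bibitem{bgk} T.~P.~Berger, C.~T.~Gueye and J.~B.~Klamti. Generalized subspace subcodes with application in cryptology. arXiv:1704.07882.

\bibitem{bhks} S.~Bhandari, P.~Harsha, M.~Kumar and M.~Sudan. Ideal-theoretic explanation of capacity-achieving decoding. \emph{IEEE Trans. Inform. Theory}, 70, 2024.

\bibitem{chwz} B.~Chen, J.~Huang, H.~Wu and G.~Zhang. The linear MDS conjecture. arXiv:2612.43509.

\bibitem{chen} C.~L.~Chen. Error-correcting codes for byte-organized memory systems. \emph{IEEE Trans. Inform. Theory}, 32:181--185, 1986.

\bibitem{hms} M.~Hattori, R.~J.~McEliece and G.~Solomon. Subspace subcodes of Reed--Solomon codes. \emph{IEEE Trans. Inform. Theory}, 44:1861--1880, 1998.

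\bibitem{kk} D.~S.~Krotov and S.~Kurz. Generalized ovals, 2.5-dimensional additive codes, and multispreads. arXiv:2511.15843.

\bibitem{mr1} U.~Mart\'inez-Pe\~nas and R.~Rodr\'iguez-Ballesteros. Linear codes in the folded Hamming distance and the quasi MDS property. arXiv:2406.13355.

\bibitem{mr2} U.~Mart\'inez-Pe\~nas and R.~Rodr\'iguez-Ballesteros. Upper bounds on the length of quasi-MDS codes. arXiv:2607.26684.

\bibitem{pellegrino} G.~Pellegrino. Sul massimo ordine delle calotte in $S_{4,3}$. \emph{Le Matematiche (Catania)}, 25:149--157, 1970.

\end{thebibliography}

\end{document}
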